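# How Few Observations Can the Maximum-of-difference Test Detect?

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel maximum-of-difference (MOD) test of Pu et al. (2026) is meant for alternatives that involve a small part of the sample. We determine how small that part can be, for the Gaussian kernel in fixed dimension. For heavy-tailed data, the smallest detectable number of outliers is $(2\theta+o(1))\log n$, where $\theta$ is Karlin's occupancy index. For Gaussian data in $\mathbb R^p$ it is $(p+o(1))\log\log n$, and one extra outlier can raise the limiting power from the nominal level to one. The maximum mean discrepancy (MMD) test needs order $\sqrt n$ outliers. We also find the exact detection boundary of MOD for sparse Gaussian mixtures. For mean shifts, every fixed bandwidth attains the optimal Ingster–Donoho–Jin boundary on an explicit interval of sparsity levels, and only there.

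## 1. Introduction

Two samples may agree except for a few observations. Suppose that $n/2$ observations are drawn from a distribution $P$ on $\mathbb R^p$, and that a second sample of the same size consists of draws from $P$ together with $m$ outliers. A two-sample test must notice the outliers without knowing $P$ or their location.

Pu et al. (2026) proposed the MOD test, which studentizes the difference between the within-sample and between-sample kernel averages at each observation and takes the largest square. They argue, with support from simulations, that it suits alternatives driven by few observations. We ask how few.

**Toy Example.** Let $n=10^6$, take the level $\alpha=0.05$, and fix the bandwidth. By Lemma A.1 and a union bound, the permutation critical value of MOD is below $35.1$ for every data set. Now place $37$ outliers at one very distant point. By (2) below, the statistic is then at least $35.9$, so MOD rejects. The same outliers move the normalized MMD statistic of Remark 3.3, whose null fluctuations are of order one, by less than $0.06$.

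**Why Does Existing Theory Miss This?** The consistency theorem of Pu et al. (2026, Theorem 3.4) is stated through kernel means averaged over a whole sample. Outliers change those means by $O(m/n)$, so the theorem requires $m$ to be at least of order $\sqrt{n\log n}$. The gain in the example comes instead from studentization, which gives an isolated cluster its own small denominator.

**Our Approach.** Given the pooled sample, MOD is the largest correlation between the labels and a row of the kernel matrix. We count the essentially different rows, and the rows that one outlier can influence. This gives three results.

- **Sharp outlier counts.** For a $t_\nu$ distribution the threshold is $\frac{2p}{p+\nu}\log n$. For the standard Gaussian it is $p\log\log n$. Below the threshold, no placement of the outliers is detected.
- **An exact detection boundary.** We solve the sparse versions of the mean, covariance and location mixtures in Experiment III of Pu et al.
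- **Optimal variants.** Adding dilated test locations makes every bandwidth optimal against moderately sparse mean shifts. Fusing a growing grid of bandwidths attains the optimal boundary for all these mixtures.

**Paper Outline.** Section 2 discusses earlier work. Section 3 gives the outlier counts, Section 4 the detection boundary, and Section 5 the variants. Section 6 evaluates the boundary numerically, and Section 7 concludes. The Appendix contains the proofs.

## 2. Related Works

**Kernel Two-sample Tests.** MMD is due to Gretton et al. (2012). Aggregated and regularized versions are minimax optimal against smooth alternatives (Schrab et al., 2023; Hagrass et al., 2024). Jitkrittum et al. (2016) studentize the kernel witness function at finitely many optimized locations. The closest works are Pu et al. (2026) and Lan et al. (2026), who study MOD with an indicator kernel. Both give sufficient conditions for power through sample-wide averages. To our knowledge, no guarantee for MOD with fewer than $\sqrt n$ outliers, and no matching necessary condition, has been published.

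**Sparse Mixtures.** The optimal one-sample boundary is due to Ingster (1997) and Donoho & Jin (2004). Cai et al. (2011) and Cai & Wu (2014) extended it to unequal variances and general mixtures. Huang (2020) treats univariate two-sample higher criticism, and Rohde (2011) gives a multiscale multivariate two-sample test. These procedures scan thresholds or scales. MOD uses one bandwidth, and its boundary turns out to be different.

**Extremes of Kernel Sums.** Iterated logarithms in standardized maxima go back to Darling & Erdős (1956). Bickel & Rosenblatt (1973) and Giné et al. (2004) obtain Gumbel limits for density estimators with shrinking bandwidth. We follow their reduction to a stationary Gaussian process, although here the bandwidth is fixed and the growth comes from the spread of the sample. We also use the occupancy index of Karlin (1967) and the cone argument of Stone (1977). Our exponent calculations are of the random-energy type that Biroli & Mézard (2024) apply to kernel sums.

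## 3. The Smallest Detectable Number of Outliers

### 3.1. Notations and Tests

Throughout, $p$ and $\alpha\in(0,1)$ are fixed. Let $Z_1,\dots,Z_n$ be the pooled observations, with label $y_j=-1$ in the first sample and $y_j=1$ in the second. The kernel is
$$h(x,z)=\exp\{-|x-z|^2/(2\hat b)\},$$
so $\hat b$ is the squared bandwidth.

Let $h_i\in\mathbb R^n$ have entries $h_{ij}=h(Z_i,Z_j)$ for $j\ne i$ and $h_{ii}=0$. Put $\bar h_i=\sum_jh_{ij}/(n-1)$. Let $c_i$ have entries $h_{ij}-\bar h_i$ for $j\neq i$ and $c_{ii}=0$. Put $v_i=c_i/\|c_i\|$, with $0/0=0$.

The variance estimate $\hat\Delta_{i,1}-\hat\Delta_{i,2}$ of Pu et al. equals $\|c_i\|^2/(n-2)$. With each observation left out of its own average, their statistic is therefore
$$T=(1-n^{-1})M(y)^2,\qquad M(y)=\max_{i}|\langle v_i,y\rangle|. \tag{1}$$

Let $y^*$ be a uniformly random permutation of the labels, and let $q$ be the $(1-\alpha)$-quantile of $M(y^*)$ given the pooled sample. The **MOD test** rejects when $M(y)>q+n^{-2}$. It has level at most $\alpha$. The tolerance $n^{-2}$ handles near-ties and is needed only in Theorem 3.1(i).

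(C1) $\hat b$ is a symmetric function of the pooled sample, and $\hat b\to b\in(0,\infty)$ in probability.

This covers fixed bandwidths. It also covers the median heuristic when the distance between two draws from $P$ has a unique positive median.

In this section the outliers are $m$ deterministic points, which may depend on $n$. We call them a *placement* and call the other observations *clean*. A placement is *remote* if all outliers coincide and, with probability tending to one, lie at distance at least $\log n$ from every clean point. Remote placements exist for every $P$. If $2\le m=O(\log n)$, each remote outlier $i$ satisfies
$$\langle v_i,y\rangle^2=\frac{(m-1)n^2}{(n-1)(n-m)}+o_P(1)=m-1+o_P(1). \tag{2}$$
Indeed, $m-1$ entries of $h_i$ equal one, and the rest are smaller than every power of $n$.

### 3.2. Heavy-tailed Data

Call the unit cubes of the integer lattice *cells*. Let $\mathcal N(t)$ be the number of cells with probability at least $1/t$ under $P$.

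(C2) The support of $P$ contains a ball, and $\theta=\lim_{t\to\infty}\log\mathcal N(t)/\log t$ exists.

Necessarily $\theta\in[0,1]$.

**Theorem 3.1.** *Assume (C1), (C2) and $m=O(\log n)$, and fix $\delta>0$. Then $q^2=(2\theta+o_P(1))\log n$. Moreover:*

*(i) If $m\le(2\theta-\delta)\log n$, the power is at most $\alpha+o(1)$ for every sequence of placements.*

*(ii) If $m\ge(2\theta+\delta)\log n$, the power tends to one for remote placements.*

The threshold does not depend on the bandwidth. A $t_\nu$ density is of order $(1+|x|)^{-p-\nu}$, so $\theta=p/(p+\nu)$. For the null distribution in Experiment I of Pu et al., $p=\nu=10$ and the threshold is $\log n$.

### 3.3. Gaussian Data

Gaussian data have $\theta=0$, so a finer scale is needed. Define
$$\kappa=\frac{\sqrt{2/\pi}\;p^{(p-1)/2}}{\Gamma(1+p/2)\,\{b(b+2)\}^{p/2}},$$
$$t_n=p\log\log n+(p-1)\log\log\log n+2\log\frac{\kappa}{-\log(1-\alpha)}.$$

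**Theorem 3.2.** *Assume (C1), $P=N(0,I_p)$ and $m=O(\log\log n)$, and fix $\delta>0$. Then $q^2=t_n+o_P(1)$. Moreover:*

*(i) If $m\le t_n-3\log\log\log n$, the power tends to $\alpha$ for every sequence of placements.*

*(ii) For remote placements, the power tends to $\alpha$ if $m\le t_n+1-\delta$, and to one if $m\ge t_n+1+\delta$.*

Thus, when $t_n$ stays away from the integers, a single extra outlier takes the limiting power from $\alpha$ to one.

*Remark 3.3.* For a fixed bandwidth with feature map $\phi$, the permutation MMD test rejects for large values of $n^{-1/2}\|\sum_jy_j\phi(Z_j)\|$. Replacing $m$ observations changes this statistic, and each permuted copy, by at most $\sqrt2\,m/\sqrt n$. Its null limit is continuous, so its power tends to $\alpha$ whenever $m=o(\sqrt n)$.

*Remark 3.4.* We calibrate by permutation, as Pu et al. do for their fused test. We do not use the Gaussian critical value from their Theorem 3.2. For Gaussian data in fixed dimension that value has order $\log n$, so it does not agree with $q^2$.

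## 4. Detection Boundary for Sparse Mixtures

We next consider outliers that overlap the clean data. Let the first sample come from $N(0,I_p)$ and the second from
$$(1-\varepsilon)N(0,I_p)+\varepsilon N(\mu,sI_p),\qquad \varepsilon=n^{-\beta},\quad |\mu|^2=2r\log n. \tag{3}$$
Here $\beta\in(1/2,1)$, $r\ge0$ and $s>0$ are fixed. By Remark 3.3, MMD has limiting power $\alpha$ throughout this model. Define
$$\Psi_b(u)=1-2\beta+\frac{2u^2}{b+2}-\frac{2(u-\sqrt r)^2}{b+s},$$
$$\mathcal U=[-1,1]\cup\{u:(u-\sqrt r)^2\le s(1-\beta)\}.$$
On the scale $\sqrt{2\log n}$, the set $\mathcal U$ is the range of the observations in the direction of $\mu$.

**Theorem 4.1.** *Assume (C1) and (3). The power of the MOD test tends to one if $\max_{\mathcal U}\Psi_b>0$, and to $\alpha$ if $\max_{\mathcal U}\Psi_b<0$.*

For $s=1$, the optimal boundary over all tests is $\rho^*(\beta)=\beta-1/2$ when $\beta\le3/4$, and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. Put
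$$\beta_1=\frac12+\frac1{(b+2)^2},\qquad\beta_2=\frac12+\frac1{2(b+2)}.$$

**Corollary 4.2.** *For $s=1$, the power tends to one if $r>\rho_b(\beta)$ and to $\alpha$ if $r<\rho_b(\beta)$, where*
$$\sqrt{\rho_b(\beta)}=\begin{cases}\sqrt{\beta-\frac12},&\beta\le\beta_1,\\[4pt]1-\sqrt{(b+1)\left(\frac12+\frac1{b+2}-\beta\right)},&\beta_1\le\beta\le\beta_2,\\[4pt]\sqrt{(b+2)\left(\beta-\frac12+\frac{1-\beta}{b+1}\right)}-\sqrt{1-\beta},&\beta\ge\beta_2.\end{cases}$$
*Moreover, $\rho_b(\beta)=\rho^*(\beta)$ if and only if $\beta\le\beta_1$.*

An identity explains why an untuned kernel can be optimal. As a function of $z$, with $\hat b=b$,
$$h\big((b+2)\mu,z\big)\ \propto\ e^{\langle\mu,z\rangle}\,e^{-|z-2\mu|^2/(2b)}.$$
The first factor is the likelihood ratio of an outlier. The second is a window around $2\mu$, where the evidence lies when $\beta<3/4$. So the best test location is $(b+2)\mu$, well beyond the centre of the outliers. MOD is optimal exactly as long as the sample reaches that point.

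## 5. Extension to Dilated and Fused Tests

This explanation suggests testing outside the sample. Let $\bar Z$ be the pooled mean. The **dilated MOD test** adds $n$ rows to the maximum in (1). The $i$-th new row is built as before from the values $h(x_i,Z_j)$, $j\ne i$, where
$$x_i=\bar Z+(1+\hat b/2)(Z_i-\bar Z).$$
It is calibrated by permutation.

**Theorem 5.1.** *Assume (C1) and (3), with $s=1$ and $\beta<3/4$. For every $b>0$, the power of the dilated test tends to one whenever $r>\rho^*(\beta)$.*

The fused statistic of Pu et al. is $\lambda^{-1}\log(H^{-1}\sum_{k}e^{\lambda T^{(k)}})$, where $T^{(k)}$ is the MOD statistic for the $k$-th kernel. Use the bandwidths $2^{-1},\dots,2^{-H}$, with $H\to\infty$, $H\le n$ and $\lambda\ge1$, and calibrate by permutation. The optimal boundary, in the form of Cai & Wu (2014), is
$$\beta^*=\frac12+\max_{u\in\mathbb R}\left\{\frac{\min(u^2,1)}2-\frac{(u-\sqrt r)^2}s\right\}.$$

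**Theorem 5.2.** *Under (3), the power of this fused test tends to one if $\beta<\beta^*$. If $\beta>\beta^*$, every level-$\alpha$ test has power at most $\alpha+o(1)$.*

## 6. Numerical Illustration

Table 1 evaluates Corollary 4.2. Its entries come from the formula, and we report no simulations. The bandwidth matters little near $\beta=1/2$ and greatly for very sparse mixtures. As $\beta\to1$, the ratio $\rho_b/\rho^*$ tends to $1+b/2$.

*Table 1.* The boundary value of $r$ for mean shifts.

| | $\beta=0.55$ | $\beta=0.6$ | $\beta=0.75$ | $\beta=0.9$ |
|---|---|---|---|---|
| Optimal | 0.050 | 0.100 | 0.250 | 0.468 |
| MOD, $b=1/4$ | 0.050 | 0.100 | 0.256 | 0.523 |
| MOD, $b=1$ | 0.050 | 0.100 | 0.314 | 0.715 |
| MOD, $b=4$ | 0.056 | 0.165 | 0.708 | 1.616 |

## 7. Conclusion

The number of outliers that MOD can detect is governed by how many cells the clean sample occupies. It is logarithmic for polynomial tails and doubly logarithmic for Gaussian tails. Against sparse mixtures, MOD behaves like higher criticism with its test locations restricted to the sample.

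Our results assume equal sample sizes, the Gaussian kernel and fixed dimension. The expansion $t_n$ involves iterated logarithms and should not replace permutation calibration in practice.

# Appendix

## A. Technical Proofs

Write $\ell=\log n$, and write "whp" for "with probability tending to one". The positive constants $c,C$ may change from line to line. They do not depend on $n$ or on the placement.

List the pooled points in random order, and let $O$ be the index set of the outliers. Under (3), the outliers are the draws from the second component. In every model, whp $m=|O|\le n^{1/2-c}$ and $\hat b\in[b/2,2b]$, and we work on this event.

Probabilities about labels are conditional on the pooled points and $O$. Then $y=1$ on $O$, while the clean labels are exchangeable with sum $-m$.

Let $\tilde h_i$ be $h_i$ with its $i$-th entry replaced by $\bar h_i$. Then $c_i=\tilde h_i-\bar h_i\mathbf 1$ is the projection of $\tilde h_i$ onto $\mathbf 1^\perp$. For every balanced label vector $y$,
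$$\langle c_i,y\rangle=\langle\tilde h_i,y\rangle,\qquad\|h_i\|^2=\|c_i\|^2+(n-1)\bar h_i^2. \tag{4}$$

### A.1. Some Useful Lemmas

**Lemma A.1.** *Let $v$ be a unit vector and $\eta=m/\sqrt{n-m}$. Put $\epsilon_k=(H_k-1)/(k-H_k)$, where $H_k$ is the $k$-th harmonic number. Then*
$$\Pr(|\langle v,y^*\rangle|>t)\le2\exp[-t^2/\{2(1+\epsilon_n)\}].$$
*For large $n$ and $0<t\le\ell$, each of the following events has probability at most $3e^{-t^2/2}$:*

*(a) $|\langle v,y^*\rangle|>t$;*

*(b) $|\langle v,y\rangle|>t+\eta$, provided that $v$ vanishes on $O$;*

*(c) $\langle v,y\rangle^2>m+(t+\eta)^2$.*

*Proof.* Barber (2024) shows that exchangeable $X_1,\dots,X_k\in[-1,1]$ with average $\bar X$ satisfy
$$E\exp\Big\{\sum_jw_j(X_j-\bar X)\Big\}\le\exp\{(1+\epsilon_k)\|w\|^2/2\}\quad\text{for all }w\in\mathbb R^k.$$
Since $\epsilon_k=O(\log k/k)$, this gives the first bound and (a). The clean labels have average $-m/(n-m)$, which shifts $\langle v,y\rangle$ by at most $\eta$. This gives (b).

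For (c), write $v=v'+v''$ with $v'$ supported on $O$ and $v''$ off $O$. Put $\xi=\langle v'',y\rangle/\|v''\|$. Then
$$|\langle v,y\rangle|\le\|v'\|\sqrt m+\|v''\||\xi|\le\sqrt{m+\xi^2},$$
and (b) applies to $\xi$. ∎

**Lemma A.2.** *One can couple $y$ and $y^*$ so that they agree outside $O\cup D$, where $D$ is a random set of at most $m$ clean indices. Given its size, $D$ is uniformly distributed. Also $\Pr(j\in D\mid y)\le2m/n$ for each $j$.*

*Proof.* Draw the restriction of $y^*$ to $O$ from its marginal law, independently of $y$. If it has $k$ minus signs, choose a uniform $k$-subset $D$ of $\{j:y_j=-1\}$. Set $y^*=1$ on $D$ and $y^*=y$ at the other clean indices. The result is balanced, and the construction is symmetric in the clean indices. Hence $y^*$ and $D$ have the stated laws. ∎

**Lemma A.3.** *Take at most $n$ unit vectors $v_i\perp\mathbf 1$ with $\|v_i\|_\infty\le n^{-c}$. Let $(G_i)$ be centered Gaussian with unit variances and $|EG_iG_k-\langle v_i,v_k\rangle|\le n^{-c}$. Then the Kolmogorov distance between $\max_i|\langle v_i,y^*\rangle|$ and $\max_i|G_i|$ tends to zero. Both maxima give probability $o(1)$, uniformly, to intervals of length $o(\ell^{-1/2})$.*

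*Proof.* We use three results of Chernozhukov et al.

- An interval of length $\delta$ has probability at most $C\delta\sqrt\ell$ under $\max_i|G_i|$ (2015, Theorem 3).
- Changing the covariances by at most $\Delta$ changes the distribution function of this maximum by at most $C\Delta^{1/3}\log^{2/3}(2n/\Delta)$ (2015, Theorem 2).
- For independent signs $\zeta$, the Kolmogorov distance between $\max_i|\langle v_i,\zeta\rangle|$ and its Gaussian analogue is at most $C(n^{-2c}\ell^7)^{1/6}$ (2017, Proposition 2.1, with $B_n=2n^{1/2-c}$).

It remains to pass from $\zeta$ to $y^*$. Flipping a uniform set $J$ of $|\sum_j\zeta_j|/2$ majority signs produces a copy of $y^*$. Whp $|J|\le n^{2/3}$, and given its size $J$ is a uniform subset of the indices. Each sum $\sum_{j\in J}v_{ij}$ has mean zero. Bernstein's inequality holds for sampling without replacement (Hoeffding, 1963, Theorem 4), so whp
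$$\max_i|\langle v_i,\zeta-y^*\rangle|\le C(n^{-1/6}\sqrt\ell+n^{-c}\ell).$$
This error is negligible by the first result. ∎

Say that $j$ *influences* row $i$ if $j=i$ or $h_{ij}>n^{-3}\|h_i\|$.

**Lemma A.4.** *If the support of $P$ contains a ball, the following hold whp.*

*(a) $\|h_i\|\le C\|c_i\|$ for all $i$.*

*(b) Each row $i$ has a representative $\pi(i)$ in the same cell with $\|v_i-v_{\pi(i)}\|\le1/\ell$, and each cell has at most $\ell^C$ representatives.*

*(c) For each $j$, the rows influenced by $j$ lie in at most $\ell^C$ cells.*

*Proof.* (a) Let the support contain $B(z_0,4r_0)$. By a finite covering and the law of large numbers, whp every ball of radius $r_0$ inside it contains at least $cn$ clean points.

Write $z_0-Z_i=de$ with $d\ge0$ and $|e|=1$. Points of $B(z_0,r_0)$ are within $d+r_0$ of $Z_i$. Points of $B(z_0+3r_0e,r_0)$ are at least $d+2r_0$ away. Hence every kernel value on the first ball is at least $1+c$ times every value on the second. On one of the two balls, therefore, $|h_{ij}-\bar h_i|\ge c\bar h_i$ throughout. So $\|c_i\|^2\ge cn\bar h_i^2$, and (4) gives (a).

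(b) In a cell with at most $\ell^4$ points, every row represents itself. In any other cell $\|h_i\|\ge c\ell^2$. Cut such a cell into $O(\ell^{3p})$ pieces of diameter at most $\ell^{-3}$, and let $Z_i,Z_k$ lie in one piece.

Take $j\notin\{i,k\}$. If $|Z_j-Z_i|\le\ell$, then $h_{kj}=h_{ij}(1+O(\ell^{-2}))$. Otherwise both entries are below $1/n$. Hence
$$\|c_i-c_k\|\le\|\tilde h_i-\tilde h_k\|\le C\ell^{-2}\|h_i\|+C\le C\ell^{-2}\|c_i\|.$$
So one representative per occupied piece suffices.

(c) If $j\ne i$ influences row $i$, then $h_{ij}>n^{-3}h_{ik}$ for all $k\neq i$. That is,
$$|Z_i-Z_j|^2<|Z_i-Z_k|^2+6\hat b\ell. \tag{5}$$
Suppose two influenced rows $i\ne k$ satisfy $|Z_i-Z_j|^2\ge|Z_k-Z_j|^2\ge12\hat b\ell$. If the angle between $Z_i-Z_j$ and $Z_k-Z_j$ had cosine at least $3/4$, then
$$|Z_i-Z_k|^2\le|Z_i-Z_j|^2-\tfrac12|Z_k-Z_j|^2,$$
contradicting (5). The directions of such points from $Z_j$ are therefore separated, so there are at most $C$ of them. All other influenced rows lie within $C\sqrt\ell$ of $Z_j$. ∎

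**Lemma A.5** (Piterbarg, 1996, §14). *Let $F_0$ be a centered Gaussian field on $\mathbb R^p$ with covariance $e^{-|x-x'|^2/2}$. Let $B$ be a ball of volume $V\to\infty$, and let $t\to\infty$ so that $V(2\pi)^{-(p+1)/2}t^{p-1}e^{-t^2/2}\to\tau$. Then $\Pr(\sup_B|F_0|\le t)\to e^{-2\tau}$.*

### A.2. Proof of Theorem 3.1

**Step 1: upper bound on $q$.** Let $K$ be the number of occupied cells. If $\theta<\tau<1$, condition (C2) gives $\sum_AP(A)^\tau<\infty$, where $A$ runs over the cells. Hence
$$EK\le m+\sum_A\min\{1,nP(A)\}\le m+Cn^\tau.$$
Since also $K\le n$, we have $K\le n^{\theta+o_P(1)}$ for every $\theta\in[0,1]$.

Apply Lemma A.1(a) to the representatives and to the $n$ differences $v_i-v_{\pi(i)}$. A union bound gives
$$q\le\sqrt{2\log(6K\ell^C/\alpha)}+2\ell^{-1/2}.$$
Thus $q^2\le(2\theta+o_P(1))\ell$.

**Step 2: lower bound on $q$.** Assume $\theta>0$, and fix a small $\delta'>0$. There are $n^{\theta(1-\delta')+o(1)}$ cells of probability at least $n^{\delta'-1}$. Whp each contains at least $n^{\delta'}/2$ clean points.

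Choose one point in each. Greedily keep a subfamily with mutual distances at least $2\ell$, which loses a factor $O(\ell^p)$. By Lemma A.4(a), the kept rows have $\|c_i\|\ge cn^{\delta'/2}$, so $\|v_i\|_\infty\le Cn^{-\delta'/2}$. Two distinct kept rows satisfy
$$\langle c_i,c_k\rangle=\langle\tilde h_i,\tilde h_k\rangle-n\bar h_i\bar h_k\le ne^{-\ell^2/(2\hat b)}=o(1).$$
By Slepian's inequality, the squared maximum of the corresponding Gaussian vector is whp at least $2\theta(1-2\delta')\ell$. Lemma A.3 transfers this bound to $y^*$. Hence $q^2\ge(2\theta-o_P(1))\ell$.

**Step 3: power.** Part (ii) follows from (2) and Step 1.

For (i), use the coupling of Lemma A.2. If no index in $O\cup D$ influences row $i$, then (4) and Lemma A.4(a) give
$$|\langle v_i,y-y^*\rangle|\le Cmn^{-3}<n^{-2}.$$
Such a row causes rejection only if $M(y^*)>q$, which has probability at most $\alpha$.

It remains to treat the influenced rows. Let $\mathcal R_j$ be the set of representatives of the rows influenced by $j$. By Lemma A.4, $|\mathcal R_j|\le\ell^C$. Let $E_j$ be the event that
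$$\langle v_k,y\rangle^2>m+(\ell^{1/4}+\eta)^2\quad\text{for some }k\in\mathcal R_j.$$
This event depends only on $y$. Lemmas A.1(c) and A.2 give
$$\Pr\Big(\bigcup_{j\in O\cup D}E_j\Big)\le\sum_{j\in O}\Pr(E_j)+\frac{2m}n\sum_{j\notin O}\Pr(E_j)\le9m\ell^Ce^{-\sqrt\ell/2}\to0.$$
Lemma A.1(c) also gives $\max_i|\langle v_i-v_{\pi(i)},y\rangle|=o_P(1)$. So whp every influenced row satisfies $\langle v_i,y\rangle^2\le m+o(\ell)<q^2$. ∎

### A.3. Proof of Theorem 3.2

**Step 1: the clean rows.** For $X\sim N(0,I_p)$ and a given value of $\hat b$,
$$m_k(x):=Eh(x,X)^k=\Big(\frac{\hat b}{\hat b+k}\Big)^{p/2}\exp\Big\{-\frac{k|x|^2}{2(\hat b+k)}\Big\}.$$
Whp all clean points lie in the ball $|x|^2\le(2+b/4)\ell$. On this ball $nm_1(x)\ge nm_2(x)\ge n^c$. Bernstein's inequality then gives, whp,
$$\sum_{j\notin O}h(x,Z_j)^k=nm_k(x)\{1+O(n^{-c})\},\qquad k=1,2. \tag{6}$$
This holds uniformly over the ball and over $\hat b\in[b/2,2b]$, because the sums and their means are $O(n)$-Lipschitz in $(x,\hat b)$ and a net of mesh $n^{-2}$ has polynomial size. Adding the outliers or deleting diagonal terms changes a sum by at most $m+2$, which is negligible.

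Let $W$ be the isonormal Gaussian process on $L^2(P)$, independent of the data. Put $F(x)=W(h(x,\cdot))/\sqrt{m_2(x)}$. The identity
$$h(x,z)h(x',z)=e^{-|x-x'|^2/(4\hat b)}\,h\big(\tfrac{x+x'}2,z\big)^2 \tag{7}$$
shows that $F$ is stationary, with covariance $\exp[-|x-x'|^2/\{2\hat b(\hat b+2)\}]$. Centering the kernel gives the field
$$\tilde F(x)=\frac{F(x)-\varrho(x)W(1)}{\sqrt{1-\varrho(x)^2}},\qquad\varrho(x)=\frac{m_1(x)}{\sqrt{m_2(x)}}\le(1-c)e^{-c|x|^2}.$$

By (6) and (7), clean rows satisfy $\|v_i\|_\infty\le n^{-c}$. Also $\langle v_i,v_k\rangle$ is within $n^{-c}$ of the covariance of $\tilde F$ at $Z_i$ and $Z_k$. By Lemma A.3, we may replace $\max_{i\notin O}|\langle v_i,y^*\rangle|$ with $\max_{i\notin O}|\tilde F(Z_i)|$.

**Step 2: the limit law.** On a ball of radius $R'\ge2$, the suprema of $|F|$ and $|\nabla F|$ are $O_P(\sqrt{\log R'})$. This follows from Borell's inequality on each cell and a union bound.

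Put $R=\sqrt{2\ell}$ and fix a small $\delta'>0$. Whp the clean points lie in $B(0,(1+\delta')R)$. They are also $\ell^{-1}$-dense in $B(0,(1-\delta')R)$, because every ball of radius $1/(2\ell)$ centered there has probability at least $n^{c-1}$. Hence
$$\sup_{|x|\le(1-\delta')R}|F|-o_P(\ell^{-1/2})\le\max_{i\notin O}|F(Z_i)|\le\sup_{|x|\le(1+\delta')R}|F|.$$

After rescaling $F$ to $F_0$, the ball of radius $R$ has volume
$$\Big\{\frac{2\pi\ell}{\hat b(\hat b+2)}\Big\}^{p/2}\Big/\,\Gamma(1+p/2).$$
Apply Lemma A.5 with $t^2=p\log\ell+(p-1)\log\log\ell+z$. Using (C1) and letting $\delta'\to0$, we find that $\max_{i\notin O}|F(Z_i)|\le t$ has limiting probability $\exp(-\kappa e^{-z/2})$.

The same holds for $\tilde F$. On $|x|\le\log\ell$, both fields are $O_P(\sqrt{\log\log\ell})$, so this region does not contribute. On $\log\ell\le|x|\le2R$, they differ by $o_P(1/\ell)$. Therefore, in probability,
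$$\Pr\Big(\max_{i\notin O}\langle v_i,y^*\rangle^2\le p\log\ell+(p-1)\log\log\ell+z\Big)\to\exp(-\kappa e^{-z/2}). \tag{8}$$
By Lemma A.1(a), the squared maximum over the outlier rows under $y^*$ is $O_P(\log\log\ell)$, which is negligible. Hence $q^2=t_n+o_P(1)$.

**Step 3: power.** Under the coupling of Lemma A.2, clean rows satisfy $|\langle v_i,y-y^*\rangle|\le4mn^{-c}$. So (8) also holds for $y$, and the clean rows cause rejection with probability $\alpha+o(1)$.

Apply Lemma A.1(c) with $t^2=\frac52\log\log\ell$ to the $m=O(\log\ell)$ outlier rows. Whp,
$$\max_{i\in O}\langle v_i,y\rangle^2\le m+\tfrac52\log\log\ell+o(1).$$
Under the assumption of (i), this is below $q^2$, which proves (i). Part (ii) follows from (2), with the case $m\le1$ covered by (i). ∎

### A.4. Proof of Theorem 4.1

Put $R=\sqrt{2\ell}$ and $a=\mu/R$. For $u\in\mathbb R^p$, define
$$S(u)=1-\beta-\frac{|u-a|^2}{b+s},\qquad V(u)=1-\frac{2|u|^2}{b+2},\qquad\Psi=2S-V.$$
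Let $B_0$ be the closed unit ball and $B_1=\{u:|u-a|^2\le s(1-\beta)\}$. On a sphere centered at $0$ or $a$, the function $\Psi$ is affine in $\langle u,a\rangle$. Hence $\max_{B_0\cup B_1}\Psi=\max_{\mathcal U}\Psi_b$.

By Gaussian tail bounds, the rescaled clean points $Z_j/R$ converge to $B_0$ in Hausdorff distance, in probability. The rescaled outliers converge likewise to $B_1$. Note that $V>0$ on $B_0$ and $S>0$ on $B_1$.

**Step 1: kernel sums.** We claim that, uniformly for $u$ in compact sets,
$$\sum_{j\in O}h(Ru,Z_j)\le n^{S(u)+o_P(1)},\qquad\sum_{j\notin O}h(Ru,Z_j)^2\le n^{V(u)+o_P(1)}, \tag{9}$$
and that the second bound is an equality on compact sets where $V>0$.

For fixed $u$ and $\hat b=b$, the two sums have means of order $n^{S(u)}$ and $n^{V(u)}$. Markov's inequality gives the upper bounds. The terms lie in $[0,1]$, so Chebyshev's inequality gives the equality.

Whp all points have norm $O(R)$. Moving $u$ or $\hat b$ by $\delta'$ therefore multiplies each term by $n^{O(\delta')}$. A finite net and (C1) complete the proof of the claim.

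**Step 2: a sufficient condition.** Suppose that
$$\Psi(u)>0,\qquad s|u-a|^2<(1-\beta)(b+s)^2, \tag{10}$$
and that some row $i$, chosen without the labels, has its test location at $R(u+o_P(1))$. We show that $|\langle v_i,y\rangle|\ge n^c$ whp.

The function
$$f(w)=1-\beta-|w-a|^2/s-|u-w|^2/b$$
has its unique maximum $S(u)$ at $w_0=a+s(u-a)/(b+s)$. By (10), $w_0$ is interior to $B_1$. The unit ball around $Rw_0$ therefore contains $n^{1-\beta-|w_0-a|^2/s+o_P(1)}$ outliers. It follows that
$$A:=\sum_{j\in O}h_{ij}\ge n^{S(u)-o_P(1)}.$$

For $w\in B_1$ we have $-|u-w|^2/b\le f(w)\le S(u)$. The first inequality is strict in the interior of $B_1$, and the second is strict on its boundary. By compactness, whp $\max_{j\in O}h_{ij}\le n^{-c}A$. Together with (9) and $\Psi(u)>0$, this gives
$$\|h_i\|^2\le n^{V(u)+o_P(1)}+A\max_{j\in O}h_{ij}\le n^{-c}A^2.$$
By (4) and Lemma A.1(b), $\langle c_i,y\rangle=A+O_P(\|h_i\|)$. Since $\|c_i\|\le\|h_i\|$, the assertion follows.

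**Step 3: above the boundary.** Let $u\in B_0\cup B_1$ satisfy $\Psi(u)>0$. Then $S(u)>0$, either because $u\in B_1$, or because $2S=\Psi+V$ and $V>0$ on $B_0$. This implies the second inequality in (10).

Some observation lies at $R(u+o_P(1))$, so Step 2 gives $M(y)\ge n^c$ whp. Lemma A.1(a) gives $q^2=O(\ell)$. Hence the power tends to one.

**Step 4: below the boundary.** Suppose $\Psi<0$ on $B_0\cup B_1$. Then $V=2S-\Psi>0$ on $B_1$ as well as on $B_0$. So $\Psi\le-c$ and $V\ge c$ on a neighbourhood of $B_0\cup B_1$.

By Step 1 and Lemma A.4(a), whp every row satisfies
$$\|c_i\|\ge n^c,\qquad\sum_{j\in O}h_{ij}\le n^{-c}\|c_i\|.$$
Use the coupling of Lemma A.2. The sum $\sum_{j\in D}h_{ij}$ has mean at most $\eta\|h_i\|$, and $\eta\le n^{-c}$. By Chernoff's bound for sampling without replacement, whp this sum is at most $2\eta\|h_i\|+2\ell$ for every $i$.

Now (4) gives $|M(y)-M(y^*)|\le n^{-c}$ whp. Lemma A.3 applies to all rows, so intervals of length $O(n^{-c})$ have probability $o(1)$ under $M(y^*)$. The power therefore tends to $\alpha$. ∎

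### A.5. Proof of Corollary 4.2

Put $a=\sqrt r$ and $w=\sqrt{1-\beta}$. For $s=1$, the function $\Psi_b$ is strictly concave. Its maximum over $\mathbb R$ is $2(r-\beta+\frac12)$, attained at $u^*=(b+2)a$. In particular, $\Phi(a):=\max_{\mathcal U}\Psi_b$ is negative when $r<\beta-\frac12$.

Since $u^*\ge a$, the maximizer over $\mathcal U$ is $\min\{u^*,\max(1,a+w)\}$. In each of the three resulting cases, $\Phi$ is strictly increasing in $a$. It is continuous and unbounded, so it has a unique zero.

At $r=\beta-\frac12$, the condition $u^*\le1$ is equivalent to $\beta\le\beta_1$. The condition $u^*\le a+w$ is equivalent to $\beta-\frac12\le1/\{2+2(b+1)^2\}$, which is stronger. So the zero is $\sqrt{\beta-1/2}$ exactly when $\beta\le\beta_1$.

For $\beta>\beta_1$ the zero is larger, and there the maximizer is $\max(1,a+w)$. At $a=1-w$,
$$\Psi_b(1)=2b\Big\{\frac{1-\beta}{b+1}-\frac1{2(b+2)}\Big\},$$
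which is nonnegative exactly when $\beta\le\beta_2$. The zero therefore solves $\Psi_b(1)=0$ if $\beta\le\beta_2$, and $\Psi_b(a+w)=0$ otherwise. These equations give the stated formulas.

Finally, $\beta_2<3/4$. For $\beta>3/4$ the zero thus exceeds $1-w=\sqrt{\rho^*(\beta)}$. ∎

### A.6. Proof of Theorem 5.1

By Lemma A.1(a), the squared critical value is $O(\ell)$. The rescaled test locations come within $o_P(1)$ of every point with $|u|\le1+b/2$, and of $\mu/R$. By Step 2 of Section A.4, it suffices to find one such point that satisfies (10).

Work on the axis through $\mu$, with $a=\sqrt r$.

- If $a\le1/2$, take $u=(b+2)a$. Then $\Psi_b(u)=2(r-\beta+\frac12)>0$.
- If $1/2<a\le1+b/2$, take $u=1+b/2$. Then $\Psi_b(u)\ge2(\frac34-\beta)>0$.
- If $a>1+b/2$, take $u=a$. Then $\Psi_b(u)\ge2(1-\beta)>0$.

In each case $|u-a|\le(b+1)/2$. Since $\beta<3/4$, the second inequality in (10) holds. ∎

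### A.7. Proof of Theorem 5.2

Let $\beta<\beta^*$, and let $u$ attain the maximum defining $\beta^*$. Then $\Psi_0(u)>0$. If $|u|>1$, then $(u-\sqrt r)^2<s(1-\beta)$, so $u\in\mathcal U$ in either case. By continuity, $\Psi_b(u)>0$ for some fixed $b=4^{-k}$.

Step 3 of Section A.4 gives $T^{(k)}\ge n^c$ whp, and the fused statistic is at least $T^{(k)}-\log H$. The fused statistic never exceeds the largest of its $H$ components, so its permutation quantile is $O(\ell)$ by Lemma A.1(a). Hence the power tends to one.

The converse is the usual Hellinger argument (Cai & Wu, 2014), which we give in dimension $p$. Let $\varphi$ and $g$ be the densities of $N(0,I_p)$ and $N(\mu,sI_p)$. Since $(\sqrt{1+t}-1)^2\le\min(t^2,|t|)$, the Hellinger distance $d_H$ between $N(0,I_p)$ and the mixture (3) satisfies
$$nd_H^2\le n\varepsilon^2\int_{|x|\le R}\frac{(g-\varphi)^2}\varphi+n\varepsilon\int_{|x|>R}(g+\varphi)\le n^{2(\beta^*-\beta)+o(1)}+n^{\beta^*-\beta+o(1)}+o(1).$$
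If $\beta>\beta^*$, this tends to zero. The total variation distance between the null and alternative laws of the data then tends to zero as well. ∎
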